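# ADAPTIVE EXPONENTIAL REGULATION OF LINEARLY PARAMETERIZED DISCRETE-TIME SYSTEMS UNDER VANISHING GAUSSIAN PERTURBATIONS: THE SHARP FACTOR TWO

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the exponential convergence rate of a nominal feedback law can be guaranteed after adaptation, when a perturbation that vanishes at the set point prevents exact identification of the equilibrium input. The systems considered are nonlinear in the state and linear in the unknown parameters. The state is measured, and the perturbation is Gaussian with known state-dependent covariance. Under Lipschitz-type and differentiability assumptions, a least-squares controller regulates a time-invariant plant globally at no less than half the nominal rate. This holds almost surely, for almost every parameter in a compact convex set, with no observability or excitation assumption. The factor two depends neither on the state dimension nor on the number of parameters. It becomes $\nu+1$ when the regressor at the set point is a combination of $\nu$ persistently exciting signals and the nominal closed loop is time-invariant. We exhibit linear plants of every dimension, and scalar nonlinear plants, for which no causal controller improves the factor on a parameter set of positive measure. For the linear plants we also find the optimal exponent of every moment of the regulation error under a Gaussian prior.

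## 1. Introduction

An adaptive controller often converges much more slowly than the feedback law on which it is based. Karafyllis, Kontorinaki and Papageorgiou [9] showed that this loss can be avoided for nonlinear discrete-time systems with vanishing perturbations and an unknown equilibrium. They assume that finitely many measurements determine the parameters exactly, whatever the perturbation does. A dead-beat observer then restores the nominal rate. For continuous-time systems without perturbations, the nominal rate was recovered in [10] under a parameter observability assumption and in [8] without one.

The present work studies what happens when the perturbation hides the parameters, so that no dead-beat observer exists. The simplest example is
$$x^+=u+\theta+s\,x\,d,$$
where $d$ is standard Gaussian. If $\theta$ is known, the state converges at the rate $\lambda_0=-E\ln|sd|$, which we suppose positive. If $\theta$ is unknown, each measurement of it has an error proportional to $|x|$. The estimate can improve only as the state converges, and the state can converge only as the estimate improves. We show that the best possible rate is exactly $\lambda_0/2$.

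Our main result (Theorem 2.1) says that this example is the worst case. It concerns time-invariant nonlinear plants of any dimension, with measured state, any number of linearly entering parameters, and Gaussian perturbations of known covariance. Under Lipschitz-type and differentiability assumptions, a certainty-equivalence controller retains at least half the nominal rate, almost surely and for almost every parameter. The controller uses no Lyapunov function and no probing signal. If the regressor at the set point is a combination of $\nu$ persistently exciting signals, the factor is $\nu+1$. Theorem 3.1 shows that this factor is optimal in every dimension.

The reason for the factor is easy to see in the example. Under least squares, the product of $|x|$ and the standard deviation of the estimate is multiplied at each step by a copy of $|sd|$. The state and the estimate therefore share one contraction. In higher dimensions one might expect each parameter to take its own share. This does not happen, because the nominal rate can be measured by an average of logarithms of scalar linear functions of the state, and each such function sees only one unknown offset.

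Exponential bounds for the adaptive control of linear plants were obtained in [14,16]. Optimal rates under multiplicative noise were studied in [7,15] for known plants. Almost sure stabilization with random coefficients of unknown law was proved in [2], where the coefficients are observed and the equilibrium is known. For additive noise, the cost of adaptation is described by logarithm laws [4], and its limits by growth conditions [5,12]. To our knowledge, the optimal exponential rate with an unknown equilibrium input under random vanishing perturbations has not been determined before.

Several of our tools come from earlier work. Treating the parameter as a Gaussian vector is the Bayesian embedding of [11,17]. The link between prediction variances and the determinant of the information matrix was used for impossibility results in [5]. Correcting an estimate along the range of its covariance appears in [13]. The potential in Lemma 2.4 is inspired by the theory of random matrix products [3].

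Section 2 presents the controller and the general result. Section 3 applies it to two classes of plants and proves the matching impossibility results. Section 4 contains concluding remarks.

**Notation.**
* $|x|$ is the Euclidean norm of a vector, $|A|$ is the induced norm of a matrix, $A'$ is the transpose and $A^\dagger$ is the Moore–Penrose inverse. Inequalities between symmetric matrices refer to quadratic forms.
* $\mathcal N(z,R)$ is the Gaussian law with mean $z$ and covariance $R\ge0$. We set $\ln0=-\infty$.
* "Almost every $\theta$" refers to Lebesgue measure. The exceptional set may depend on the initial state and on the controller.

## 2. Exponential Regulation of Systems With Unknown Parameters

Consider the system
$$x(t+1)=f(t,x(t),u(t))+\Phi(t,x(t),u(t))\,\theta+G(t,x(t),u(t))\,d(t),\tag{2.1}$$
where $x\in\Re^n$ is measured and $u\in\Re^m$ is the input. The Borel mappings $f,\Phi,G$ are known, and the vectors $d(t)\in\Re^l$ are independent with law $\mathcal N(0,I)$. The unknown constant $\theta$ belongs to a known compact convex set $\Theta\subset\Re^q$ with non-empty interior. The set point is $x=0$. We make the following assumptions.

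**(H1)** *There is a Borel feedback law $k(\theta,t,x)$ for which the mappings*
$$F(\theta,x):=f(t,x,k(\theta,t,x))+\Phi(t,x,k(\theta,t,x))\theta,\qquad \Gamma(\theta,x):=G(t,x,k(\theta,t,x))\tag{2.2}$$
*do not depend on $t$. There are $M,p,\lambda>0$ such that, for all $\theta\in\Theta$ and $x(0)\in\Re^n$, the solution of the nominal system $x^+=F(\theta,x)+\Gamma(\theta,x)d$ satisfies*
$$E|x(t)|^p\le M\exp(-p\lambda t)\,|x(0)|^p\quad\text{for all }t\ge0.\tag{2.3}$$

**(H2)** *Let $\Psi(\theta,t,x):=\Phi(t,x,k(\theta,t,x))$. There is $L>0$ such that, for all $\theta,\vartheta\in\Theta$, $x,y\in\Re^n$ and $t\ge0$,*
$$|F(\theta,x)-F(\theta,y)|+|\Gamma(\theta,x)-\Gamma(\theta,y)|\le L|x-y|,\tag{2.4}$$
$$|F(\theta,x)-F(\vartheta,x)|+|\Gamma(\theta,x)-\Gamma(\vartheta,x)|\le L|\theta-\vartheta|\,|x|,\tag{2.5}$$
$$|\Psi(\theta,t,x)-\Psi(\theta,t,0)|\le L|x|,\tag{2.6}$$
$$|\Psi(\vartheta,t,0)-\Psi(\theta,t,0)|\le L\,|\Psi(\theta,t,0)(\vartheta-\theta)|.\tag{2.7}$$

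**(H3)** *There are a bounded sequence $w(t)\in\Re^\nu$, an integer $N\ge1$ and $c>0$ with*
$$\sum_{j=t}^{t+N-1}w(j)w(j)'\ge cI\quad\text{for all }t\ge0,\tag{2.8}$$
*and there are matrices $\Psi_i(\theta)$ with $\Psi(\theta,t,0)=\sum_{i=1}^\nu w_i(t)\Psi_i(\theta)$ for all $\theta\in\Theta$ and $t\ge0$.*

Assumption (H1) forces $F(\theta,0)=0$ and $\Gamma(\theta,0)=0$. Thus $d$ is a vanishing perturbation, and $k(\theta,t,0)$ is the unknown equilibrium input.

Inequality (2.7) is trivial if $\Phi(t,0,u)$ does not depend on $u$. It also holds if $\Phi(t,0,\cdot)$ is uniformly Lipschitz and
$$|u-k(\vartheta,t,0)|\le \text{const}\cdot|f(t,0,u)+\Phi(t,0,u)\vartheta|$$
for all $u,\vartheta,t$. To see this, take $u=k(\theta,t,0)$.

When the plant and the feedback law are time-invariant, (H3) holds automatically with $\nu=1$ and $w\equiv1$. No rank condition is imposed on $G$ or on the matrices $\Psi_i$, so $\theta$ need not be identifiable.

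Write $f(t),\Phi(t),G(t)$ for the values at $(t,x(t),u(t))$, and put $R(t):=G(t)G(t)'$. The estimator is the weighted least-squares recursion
$$\begin{aligned}
S(t)&=R(t)+\Phi(t)P(t)\Phi(t)',\\
\hat\theta(t+1)&=\hat\theta(t)+P(t)\Phi(t)'S(t)^\dagger\big(x(t+1)-f(t)-\Phi(t)\hat\theta(t)\big),\\
P(t+1)&=P(t)-P(t)\Phi(t)'S(t)^\dagger\Phi(t)P(t),
\end{aligned}\tag{2.9}$$
with $\hat\theta(0)=0$ and $P(0)=I$. Let $\zeta^*(t)$ be the vector of least norm for which $\hat\theta(t)+P(t)^{1/2}\zeta^*(t)\in\Theta$. The control law is
$$\vartheta(t)=\hat\theta(t)+P(t)^{1/2}\zeta^*(t),\qquad u(t)=k(\vartheta(t),t,x(t)).\tag{2.10}$$
If no such vector exists, $\vartheta(t)$ is a point of $\Theta$ chosen in advance.

**Theorem 2.1:** *Consider the closed-loop system (2.1), (2.9), (2.10) under (H1), (H2), (H3).*

1) *There is $\sigma>0$ such that, for every $x(0)\in\Re^n$ and almost every $\theta\in\Theta$, almost surely $\limsup_{t\to\infty}t^{-1}\ln|x(t)|\le-\sigma$.*

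2) *Suppose also that $F(\theta,\cdot)$ and $\Gamma(\theta,\cdot)$ are differentiable at $0$ for every $\theta\in\Theta$. Let $\lambda^*$ be the supremum of the rates for which the linearized nominal systems satisfy (2.3), with some $M,p>0$ independent of $\theta$. Then $\lambda^*\ge\lambda$ and, for every $x(0)\in\Re^n$ and almost every $\theta\in\Theta$, almost surely*
$$\limsup_{t\to\infty}\frac1t\ln|x(t)|\le-\frac{\lambda^*}{\nu+1}.\tag{2.11}$$
*In the time-invariant case the rate is therefore at least $\lambda^*/2$.*

**Remark:** The controller does not use $M,p,\lambda,L$ or $\nu$. If $G=0$, then $P(t)$ is an orthogonal projection whose rank drops whenever $\hat\theta$ changes. In that case (2.9) is a dead-beat identifier which changes its estimate at most $q$ times.

For the proof we let $\theta$ have the law $\mathcal N(0,I)$, independently of $d$. The closed-loop system is defined for every $\theta\in\Re^q$, and the boundary of $\Theta$ has measure zero. By Fubini's theorem, it suffices to prove the conclusions almost surely on the event
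$$\Omega:=\{\theta\in\operatorname{int}\Theta\}.$$

Let $\mathcal F_t$ be generated by $x(0),\dots,x(t)$. The conditioning formula for Gaussian vectors shows by induction that, given $\mathcal F_t$,
$$\theta\sim\mathcal N(\hat\theta(t),P(t)),\qquad x(t+1)\sim\mathcal N\big(f(t)+\Phi(t)\hat\theta(t),\,S(t)\big).\tag{2.12}$$
The range of $\Phi(t)P(t)$ lies in that of $S(t)$. Completing the square therefore gives, for every $e\in\Re^q$,
$$e'P(t+1)e=\min_{h\in\Re^n}\Big\{(e-\Phi(t)'h)'P(t)(e-\Phi(t)'h)+h'R(t)h\Big\}.\tag{2.13}$$
In particular, $0\le P(t+1)\le P(t)$ and $\Phi(t)P(t+1)\Phi(t)'\le R(t)$.

For $\eta\in(0,1)$ we measure the size of the state by
$$\rho(t)^2=|x(t)|^2+\eta^2\rho(t-1)^2,\qquad\rho(-1)=1.$$
Thus $\rho(t)\ge|x(t)|$ and $\rho(t)\ge\eta\rho(t-1)>0$. We also set
$$\mu(t):=\max_{0\le j\le t}\big(-\ln\rho(j)\big),\qquad a(t):=\ln^2(t+2).$$
In this section $C$ denotes finite constants that may depend on the sample point and on auxiliary constants such as $\eta$, but not on time.

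Three lemmas are needed. The first describes the estimator.

**Lemma 2.2:** *Almost surely on $\Omega$, the following hold.*

**i)** *The sequence $\vartheta(t)$ has a limit $\vartheta_\infty$, and $\vartheta(t)=\hat\theta(t)+P(t)\beta(t)$ for a bounded sequence $\beta(t)$.*

**ii)** *Put $\Psi^*(t):=\Psi(\theta,t,0)$. For every $\eta\in(0,1)$ there is $C$ such that, for all $t\ge0$,*
$$|\Phi(t)-\Psi^*(t)|+|\Phi(t)P(t)^{1/2}|\le C\rho(t)a(t).\tag{2.14}$$

**Proof:** The martingale $\hat\theta(t)$ is bounded in $L^2$ and has a limit $\hat\theta_\infty$. The matrices $P(t)$ decrease to a limit $P_\infty$. By (2.12), $\theta-\hat\theta(t)=P(t)^{1/2}\zeta(t)$, where $|\zeta(t)|^2$ is conditionally chi-square with at most $q$ degrees of freedom. The Borel–Cantelli lemma gives
$$|\zeta(t)|+|d(t)|\le C\ln(t+2).$$
By Fatou's lemma, $\zeta(t)$ has a bounded subsequence. Hence $\theta-\hat\theta_\infty=P_\infty^{1/2}\zeta_\infty$ for some vector $\zeta_\infty$.

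On $\Omega$, the vector $\zeta(t)$ is feasible for the problem defining $\zeta^*(t)$, and it is mapped to an interior point of $\Theta$. Therefore $|\zeta^*(t)|\le|\zeta(t)|$, and the optimality condition of this convex problem reads
$$\zeta^*(t)=P(t)^{1/2}\beta(t),\qquad\beta(t)'(y-\vartheta(t))\ge0\ \text{ for all }y\in\Theta,\tag{2.15}$$
for some $\beta(t)\in\Re^q$. Suppose that $\Theta$ contains the ball of radius $r>0$ about $\theta$. Using (2.15) on this ball, together with $P(t)\ge P_\infty$, we get for $\beta=\beta(t)$
$$r|\beta|\le\beta'(\theta-\hat\theta(t))-\beta'P(t)\beta\le\tfrac14|\zeta_\infty|^2+|\beta|\,|\hat\theta_\infty-\hat\theta(t)|.$$
So $\beta(t)$ is bounded.

Let $(\vartheta_1,\beta_1)$ and $(\vartheta_2,\beta_2)$ be limit points of $(\vartheta(t),\beta(t))$. Then $\vartheta_1-\vartheta_2=P_\infty(\beta_1-\beta_2)$, while (2.15) gives $(\beta_1-\beta_2)'(\vartheta_1-\vartheta_2)\le0$. Hence $\vartheta_1=\vartheta_2$, which proves (i).

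For (ii) it suffices to consider $t\ge N$. Let $t-N\le j<t$, so that $|x(j)|$ and $|x(j+1)|$ are at most $\eta^{-N}\rho(t)$. The plant equation is
$$x(j+1)=F(\vartheta(j),x(j))+\Phi(j)(\theta-\vartheta(j))+\Gamma(\vartheta(j),x(j))d(j).$$
By (2.4), (2.6) and the boundedness of $\Theta$, it implies
$$|\Psi(\vartheta(j),j,0)(\theta-\vartheta(j))|\le C\rho(t)\ln(t+2).$$
We apply (2.7) with the two parameters exchanged, and then (2.6), to obtain
$$|\Phi(j)-\Psi^*(j)|\le C\rho(t)\ln(t+2).$$
Moreover, $\Phi(j)P(t)\Phi(j)'\le R(j)\le L^2|x(j)|^2I$ and $P(t)\le I$. Consequently,
$$|\Psi^*(j)P(t)^{1/2}|\le C\rho(t)\ln(t+2).\tag{2.16}$$

By (2.8), $w(t)$ is a linear combination of $w(t-N),\dots,w(t-1)$ with uniformly bounded coefficients. By (H3), inequality (2.16) therefore holds for $j=t$ as well. Since $\vartheta(t)-\theta=P(t)^{1/2}(\zeta^*(t)-\zeta(t))$, we get
$$|\Psi^*(t)(\vartheta(t)-\theta)|\le C\rho(t)a(t).$$
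Now (2.7) and (2.6) bound the first term of (2.14). This bound and (2.16) with $j=t$ bound the second term. ◁

The second lemma bounds the accumulated effect of the estimation error on one scalar component of the state. For $\varepsilon\in(0,1]$ and a unit vector $v\in\Re^n$, define
$$s_v(t)^2:=v'R(t)v+\varepsilon^2\rho(t)^2,\qquad \iota_v(t):=\frac12\ln\Big(1+\frac{v'\Phi(t)P(t)\Phi(t)'v}{s_v(t)^2}\Big).$$

**Lemma 2.3:** *Almost surely on $\Omega$, for every $\eta$ and $\varepsilon$ there is $C$ such that, for all unit vectors $v$ and all $0\le\tau\le t$,*
$$\sum_{j=\tau}^{t-1}\iota_v(j)\le\nu\big(\mu(t)-\mu(\tau)\big)+C\ln(t+2).\tag{2.17}$$

**Proof:** All constants in this proof are independent of $v$. Put
$$\phi(j):=\Phi(j)'v,\qquad J(t):=I+\sum_{j<t}\frac{\phi(j)\phi(j)'}{s_v(j)^2}.$$
We claim that $P(t)\le J(t)^{-1}$. This holds at $t=0$. If it holds at $t$, restricting $h$ in (2.13) to multiples of $v$ gives
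$$e'P(t+1)e\le\min_{z\in\Re}\Big\{(e-z\phi(t))'J(t)^{-1}(e-z\phi(t))+z^2s_v(t)^2\Big\}=e'J(t+1)^{-1}e.$$
This proves the claim. The determinant formula for a rank-one update now yields
$$\iota_v(j)\le\tfrac12\ln\det J(j+1)-\tfrac12\ln\det J(j).\tag{2.18}$$

Let $Q$ be the $q\times\nu$ matrix with columns $\Psi_i(\theta)'v$. By (2.14),
$$|\phi(j)-Qw(j)|\le C\rho(j)a(j).$$
Also $\varepsilon^2\rho(j)^2\le s_v(j)^2\le(L^2+1)\rho(j)^2$. It follows that each of the matrices
$$J(t)\qquad\text{and}\qquad I+Q\Big(\sum_{j<t}\frac{w(j)w(j)'}{\rho(j)^2}\Big)Q'$$
is at most $C(t+2)^2$ times the other.

The sum in parentheses is at most $Ct\,e^{2\mu(t)}I$. Let $j_0\le t$ attain the maximum defining $\mu(t)$. If $j_0\ge N$, the terms with $j_0-N\le j<j_0$ show, by (2.8), that the sum is at least $c\,\eta^{2N}e^{2\mu(t)}I$. If $j_0<N$, then $e^{2\mu(t)}QQ'\le CI$. In both cases, each of $J(t)$ and $I+e^{2\mu(t)}QQ'$ is at most $C(t+2)^3$ times the other.

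Let $b_1,\dots,b_\nu\ge0$ be the eigenvalues of $Q'Q$. We have shown that
$$\Big|\tfrac12\ln\det J(t)-\sum_{i=1}^\nu\tfrac12\ln\big(1+b_ie^{2\mu(t)}\big)\Big|\le C\ln(t+2).$$
Each term of the sum is a 1-Lipschitz function of $\mu(t)$. Summing (2.18) gives (2.17). ◁

The third lemma constructs a potential for the nominal system. Property (d) is the source of the sharp constant.

**Lemma 2.4:** *Suppose that the system $x^+=F_0(x)+\Gamma_0(x)d$ satisfies (2.3) and (2.4), and let $0<\lambda'<\lambda$. There are $\eta\in(0,1)$ and $K>0$, depending only on $L,M,p,\lambda,\lambda',l$, and a continuous function $W:\Re^n\times(0,\infty)\to\Re$, such that for all $x,y\in\Re^n$ and $b>0$:*

**a)** $\big|W(x,b)-\ln|(x,b)|\big|\le K$.

**b)** $|W(x,b)-W(y,b)|\le K|x-y|/b$.

**c)** $E\,W\big(F_0(x)+\Gamma_0(x)d,\ \eta|(x,b)|\big)\le W(x,b)-\lambda'$.

*If $F_0$ and $\Gamma_0$ are linear, there is also a probability measure $\pi$ on the unit sphere of $\Re^n$ with the following property.*

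**d)** *For all $b>0$ and all Gaussian vectors $X_1,X_2$ with a common mean and covariances $0<R_1\le R_2$,*
$$E\,W(X_2,b)-E\,W(X_1,b)\le\frac12\int\ln\frac{v'R_2v}{v'R_1v}\,\pi(dv).$$

**Proof:** By Jensen's inequality we may assume $p\le1$. Choose $T\ge1$ with $2Me^{-p\lambda T}\le e^{-p\lambda'T}$. Put
$$Y:=\sqrt{T+1}\,\prod_{j<T}\big(1+L+L|d(j)|\big),$$
and choose $\eta\in(0,1)$ with $\eta^pEY^p\le Me^{-p\lambda T}$. Let $x_j$ be the solution starting from $x_0=x$, and define
$$r_j:=|(x_j,\eta x_{j-1},\dots,\eta^jx_0,\eta^jb)|,\qquad W(x,b):=\frac1T\sum_{j=0}^{T-1}E\ln r_j.$$
For $j\le T$ we have $\eta^Tr_0\le r_j\le Yr_0$, and $r_j$ is $Y$-Lipschitz in $x$. This gives (a) and (b) with $K=\eta^{-T}EY$. Continuity follows by dominated convergence.

By the Markov property, the left side of (c) equals $W(x,b)+T^{-1}E\ln(r_T/r_0)$. Since $r_T\le|x_T|+\eta Yr_0$, Jensen's inequality gives
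$$E\ln\frac{r_T}{r_0}\le\frac1p\ln\big(Me^{-p\lambda T}+\eta^pEY^p\big)\le-\lambda'T.$$
This proves (c).

In the linear case $r_j=|(Z_jx,\eta^jb)|$, where the random matrix $Z_j$ does not depend on $(x,b)$ and contains the block $\eta^jI$. Let $(g,g_0)$ be an independent standard Gaussian vector of matching dimension, and let $\xi$ be a scalar standard Gaussian variable. Given $Z_j$, the variable $g'Z_jx+g_0\eta^jb$ has the law of $r_j\xi$. Choose $j$ uniformly in $\{0,\dots,T-1\}$ and put $V=Z_j'g$, $V_0=\eta^jg_0$. Then $V\ne0$ almost surely, and
$$W(x,b)=E\ln|V'x+V_0b|-E\ln|\xi|.\tag{2.19}$$
Let $\pi$ be the law of $V/|V|$.

The variable $|z+\xi|$ is stochastically increasing in $|z|$. Therefore, for $z\in\Re$ and $0<s_1\le s_2$,
$$E\ln|z+s_2\xi|=\ln s_2+E\ln\Big|\frac z{s_2}+\xi\Big|\le\ln\frac{s_2}{s_1}+E\ln|z+s_1\xi|.$$
Apply this conditionally on $(V,V_0)$, with $s_i^2=V'R_iV$, and use (2.19) to obtain (d). Fubini's theorem applies because the bounds on $r_j$ show that $\ln|V'X_i+V_0b|$ is integrable. ◁

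**Proof of Theorem 2.1:** We first record an elementary fact.

*Claim:* Let $\alpha>0$ and $\gamma\ge0$. Suppose that, for some non-decreasing $\omega(t)=o(t)$,
$$\ln\rho(t)-\ln\rho(\tau)\le-\alpha(t-\tau)+\gamma\big(\mu(t)-\mu(\tau)\big)+\omega(t)\quad\text{for all }0\le\tau\le t.\tag{2.20}$$
Then $\limsup t^{-1}\ln\rho(t)\le-\alpha/(1+\gamma)$.

Indeed, let $\tau\le t$ attain the maximum defining $\mu(t)$, so that $\mu(t)=\mu(\tau)=-\ln\rho(\tau)$. Applying (2.20) on $[0,\tau]$ and on $[\tau,t]$ gives
$$(1+\gamma)\ln\frac{\rho(\tau)}{\rho(0)}\le-\alpha\tau+\omega(t),\qquad\ln\frac{\rho(t)}{\rho(\tau)}\le-\alpha(t-\tau)+\omega(t).$$
These two inequalities prove the claim.

*Step 1: the basic inequality.* Fix a countable dense subset of $\Theta$ and a point $\theta_0$ in it. Let $(F_0,\Gamma_0)$ be either the nominal system for $\theta_0$ or, in part 2, its linearization. Apply Lemma 2.4 with a rational $\lambda'>0$, smaller than $\lambda$ in the first case and smaller than $\lambda^*$ in the second. The constants $\eta,K$ can be taken independent of $\theta_0$. Only countably many potentials arise, so the almost sure statements below hold for all of them at once. We may therefore choose $\theta_0$ after the sample point.

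Put $W_t:=W(x(t),\eta\rho(t-1))$. By (a), $|W_t-\ln\rho(t)|\le K$. For a covariance matrix $\bar R$, define
$$\psi_t(\bar R):=\int W(z,\eta\rho(t))\ \mathcal N\big(F(\vartheta(t),x(t)),\bar R\big)(dz).$$
By (b) and (c),
$$\psi_t(R(t))\le W_t-\lambda'+\delta(t),\tag{2.21}$$
where
$$\delta(t):=\frac{K\sqrt l}{\eta\rho(t)}\Big(|F(\vartheta(t),x(t))-F_0(x(t))|+|\Gamma(\vartheta(t),x(t))-\Gamma_0(x(t))|\Big).$$

By (2.12) and Lemma 2.2(i), the conditional mean of $x(t+1)$ is $F(\vartheta(t),x(t))-\Phi(t)P(t)\beta(t)$. By (b), the conditional mean of $W_{t+1}$ differs from $\psi_t(S(t))$ by at most $K|\Phi(t)P(t)\beta(t)|/(\eta\rho(t))$. From (2.9),
$$|\Phi(t)P(t)\beta(t)|^2\le|S(t)|\;\beta(t)'\big(P(t)-P(t+1)\big)\beta(t).$$
Here $|S(t)|\le C\rho(t)^2a(t)^2$ by (2.14), the sequence $\beta(t)$ is bounded, and $\sum_t\operatorname{tr}(P(t)-P(t+1))\le q$. By the Cauchy–Schwarz inequality, the sum of these differences up to time $t$ is $O(a(t)\sqrt t)$.

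By (b), the conditional variance of $W_{t+1}$ is at most
$$\frac{K^2\operatorname{tr}S(t)}{\eta^2\rho(t)^2}\le Ca(t)^2.$$
We use the strong law for martingale differences: their partial sums are almost surely $o(t)$ on the event where the conditional variances, divided by $(t+1)^2$, are summable ([6, Theorem 2.18], applied after stopping). It shows that the deviations of $W_{j+1}$ from its conditional mean sum to $o(t)$ over $j<t$.

Put $\Delta(t):=\psi_t(S(t))-\psi_t(R(t))$. Combining the preceding facts with (2.21), we obtain, almost surely on $\Omega$ and uniformly in $\tau\le t$,
$$\ln\rho(t)-\ln\rho(\tau)\le\sum_{j=\tau}^{t-1}\big(-\lambda'+\delta(j)+\Delta(j)\big)+o(t).\tag{2.22}$$

*Step 2: proof of part 1.* We use the potential of the nonlinear nominal system. By (2.5), we can choose $\theta_0$ so close to $\vartheta_\infty$ that $\delta(t)\le\lambda'/4$ for all large $t$.

Properties (a) and (b) give
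$$W(x+y,b)-W(x,b)\le\min\big\{K|y|/b,\ 2K+\ln(1+|y|/b)\big\}.$$
Passing from covariance $R(t)$ to $S(t)$ adds an independent centered Gaussian vector with covariance $\Phi(t)P(t)\Phi(t)'$. Put $z(t):=\big(\operatorname{tr}\Phi(t)P(t)\Phi(t)'\big)^{1/2}/\rho(t)$. Jensen's inequality gives
$$\Delta(t)\le\min\big\{Kz(t)/\eta,\ 2K+\ln(1+z(t)/\eta)\big\}.$$

Take $\varepsilon=1$, and let $\iota(t)$ be the sum of $\iota_v(t)$ over the $n$ coordinate vectors. Then $z(t)^2\le(L^2+1)(e^{2\iota(t)}-1)$. We use the first bound on $\Delta(t)$ when $\iota(t)$ is small and the second otherwise. This gives a deterministic $\kappa>0$ with
$$\Delta(t)\le\lambda'/4+\kappa\,\iota(t).$$
By (2.22) and Lemma 2.3, inequality (2.20) holds with $\alpha=\lambda'/2$ and $\gamma=\kappa n\nu$. Since $|x(t)|\le\rho(t)$, part 1 follows.

*Step 3: proof of part 2.* The nominal solution starting from $hx$, divided by $h$, converges for every realization of $d$ to the linearized solution as $h\downarrow0$. By Fatou's lemma the linearized systems satisfy (2.3), so $\lambda^*\ge\lambda$. They also satisfy (2.4).

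We now use the potential of the linearized system. Fix $\varepsilon_0\in(0,\lambda'/2)$. By part 1, $x(t)\to0$. Differentiability and (2.5) allow us to choose $\theta_0$ so that $\delta(t)\le\varepsilon_0$ for all large $t$.

By (b), adding $\varepsilon^2\rho(t)^2I$ to a covariance changes $\psi_t$ by at most $K\sqrt n\,\varepsilon/\eta$. Choose $\varepsilon$ so that this is at most $\varepsilon_0/2$. Apply (d) with
$$R_1=R(t)+\varepsilon^2\rho(t)^2I,\qquad R_2=S(t)+\varepsilon^2\rho(t)^2I.$$
We obtain
$$\Delta(t)\le\varepsilon_0+\int\iota_v(t)\,\pi(dv).$$
The measure $\pi$ does not depend on $t$, and (2.17) is uniform in $v$. Hence (2.22) gives (2.20) with $\alpha=\lambda'-2\varepsilon_0$ and $\gamma=\nu$. We apply the Claim and let $\varepsilon_0\to0$ and $\lambda'\to\lambda^*$. This proves (2.11). ◁

## 3. Application to Optimal Adaptive Regulation

By a *causal controller* we mean any rule that makes $u(t)$ a Borel function of $x(0),\dots,x(t)$ and of an auxiliary random variable independent of the parameter and the perturbations. Its memory and its gain are unrestricted.

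### 3.I. Linear Plants With a Random Gain

Consider the plant
$$x(t+1)=Ax(t)+B\big(u(t)+\theta w(t)+D(t)y(t)\big),\qquad y=C_0x,\tag{3.1}$$
where $x\in\Re^n$, $u,y\in\Re^m$ and the matrix $H:=C_0B$ is invertible. The matrix $\theta\in\Re^{m\times\nu}$ is unknown. The known bounded signal $w$ satisfies (2.8). For example, $\nu=1$ for a constant load, and $\nu=2$ for a sinusoidal load of known frequency in $(0,\pi)$. The entries of the $m\times m$ matrices $D(t)$ are independent standard Gaussian variables.

With $\xi\sim\mathcal N(0,I_m)$, define
$$\lambda_0:=-E\ln|H\xi|,\qquad\Lambda(p):=\ln E|H\xi|^p,\qquad A_0:=A-BH^{-1}C_0A.$$
The nominal feedback law is
$$k(\theta,t,x)=-H^{-1}C_0Ax-\theta w(t).\tag{3.2}$$

**Theorem 3.1:** *Suppose that $\lambda_0>0$ and that the spectral radius of $A_0$ is at most $e^{-\lambda_0}$ (for $n=m$ we have $A_0=0$). Let $y(0)\ne0$. Then the following hold.*

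1) *When $\theta$ is known, every causal controller gives $\liminf t^{-1}\ln|x(t)|\ge-\lambda_0$ almost surely. Under (3.2) the limit exists and equals $-\lambda_0$.*

2) *For every causal controller and almost every $\theta\in\Re^{m\times\nu}$, almost surely*
$$\liminf_{t\to\infty}\frac1t\ln|x(t)|\ge-\frac{\lambda_0}{\nu+1}.$$

3) *Let $\Theta$ be compact and convex with non-empty interior. For almost every $\theta\in\Theta$, the controller (2.9), (2.10), (3.2) gives, almost surely,*
$$\lim_{t\to\infty}\frac1t\ln|x(t)|=-\frac{\lambda_0}{\nu+1}.$$

Thus the factor $\nu+1$ in Theorem 2.1 cannot be reduced by any design. Part 2 also shows that knowing $\theta$ to within a small ball does not improve the rate.

**Proof:** Let the entries of $\theta$ be independent standard Gaussian variables, and include the auxiliary random variable of the controller in $\mathcal F_0$. Since $B$ is injective, observing $x(t+1)$ is equivalent to observing $\theta w(t)+D(t)y(t)$. The noise in this observation has conditional covariance $|y(t)|^2I$.

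By induction, $y(t)\ne0$ almost surely, and given $\mathcal F_t$ the rows of $\theta$ are independent Gaussian vectors with common covariance $J(t)^{-1}$, where now
$$J(t):=I+\sum_{j<t}\frac{w(j)w(j)'}{|y(j)|^2}.$$
The conditional law of $y(t+1)$ is Gaussian with covariance $\big(|y(t)|^2+w(t)'J(t)^{-1}w(t)\big)HH'$. Define $\chi(t)$ by
$$|y(t+1)|=\chi(t)\big(|y(t)|^2+w(t)'J(t)^{-1}w(t)\big)^{1/2}.\tag{3.3}$$
The expression in parentheses equals $|y(t)|^2\det J(t+1)/\det J(t)$. Therefore, for every controller,
$$|y(t)|=|y(0)|\,\big(\det J(t)\big)^{1/2}\prod_{j<t}\chi(j).\tag{3.4}$$

Given $\mathcal F_t$, the variable $\chi(t)$ has the law of $|z+H\xi|$ for some $\mathcal F_t$-measurable vector $z$. Anderson's inequality [1] states that shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. Hence the conditional distribution function $U_t$ of $\chi(t)$ is at most the distribution function $U$ of $|H\xi|$. Both functions are continuous and strictly increasing on $[0,\infty)$. The variables $\gamma(t):=U^{-1}(U_t(\chi(t)))$ are therefore independent copies of $|H\xi|$, and
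$$\gamma(t)\le\chi(t).$$

In particular, $|y(j+1)|\ge\gamma(j)|y(j)|$. For $t\ge N$ put
$$b(t):=\prod_{j=t-N}^{t-1}\min\{1,\gamma(j)\}.$$
Then $|y(j)|\le|y(t)|/b(t)$ for $t-N\le j<t$. By (2.8), $J(t)\ge c\,b(t)^2|y(t)|^{-2}I$. Substitution in (3.4) gives
$$|y(t)|^{\nu+1}\ge c^{\nu/2}\,|y(0)|\,b(t)^\nu\prod_{j<t}\gamma(j).\tag{3.5}$$
The variables $\ln\gamma(j)$ are integrable with mean $-\lambda_0$, so $\ln b(t)=o(t)$ almost surely. The strong law of large numbers, the bound $|y|\le|C_0||x|$ and Fubini's theorem prove part 2.

When $\theta$ is known, the conditional covariance of $y(t+1)$ is $|y(t)|^2HH'$. The same construction gives $|y(t)|\ge|y(0)|\prod_{j<t}\gamma(j)$, which proves the lower bound in part 1.

Under (3.2) we have $x^+=A_0x+BDy$ and $y^+=HDy$. Thus $E|y(t)|^p=e^{\Lambda(p)t}|y(0)|^p$. Let $0<\lambda<\lambda_1<\lambda_0$. Since $\Lambda(p)/p\to-\lambda_0$ as $p\downarrow0$, there is $p\in(0,1]$ with $\Lambda(p)\le-p\lambda_1$. Also $|A_0^t|=O(e^{-\lambda_1t})$. The variation of constants formula gives
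$$E|x(t)|^p\le\text{const}\cdot(t+1)e^{-p\lambda_1t}|x(0)|^p.$$
Hence (H1) holds for every $\lambda\in(0,\lambda_0)$. Markov's inequality and the Borel–Cantelli lemma complete the proof of part 1.

Finally, $F$ and $\Gamma$ are linear and independent of $\theta$, and the regressor is a linear function of $w(t)$ alone. So (H2) and (H3) hold, and $\lambda^*\ge\lambda_0$. Part 3 follows from Theorem 2.1 and part 2. ◁

### 3.II. Optimal Exponents of the Moments

Identity (3.4) also determines the best behavior of the moments. No assumption on $\lambda_0$ or $A_0$ is needed here.

**Theorem 3.2:** *Consider (3.1) with $y(0)\ne0$. Let the entries of $\theta$ be independent standard Gaussian variables, independent of the perturbations. For every $p>0$ and every causal controller,*
$$\liminf_{t\to\infty}\frac1t\ln E|y(t)|^p\ge\max\Big\{\Lambda(p),\ \Lambda\Big(\frac p{\nu+1}\Big)\Big\}.\tag{3.6}$$
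*For the controller $u=k(\hat\theta,t,x)$ given by (2.9) and (3.2), the limit exists and equals the right side for every $p>0$.*

**Proof:** Since $\det J(t)\ge1$, identity (3.4) gives $E|y(t)|^p\ge|y(0)|^pe^{\Lambda(p)t}$. Raising (3.5) to the power $p/(\nu+1)$ and taking expectations gives the other bound in (3.6).

For the stated controller, the conditional mean of $y(t+1)$ is zero, so $\chi(t)=\gamma(t)$. Fix $\varepsilon\in(0,1)$ and put $\bar\gamma(t):=\max\{\gamma(t),\varepsilon\}$. Define $Y(0)=|y(0)|$, $\bar J(0)=I$ and
$$Y^+=\bar\gamma\,\big(Y^2+w'\bar J^{-1}w\big)^{1/2},\qquad\bar J^+=\bar J+ww'/Y^2.$$
By (3.3) and induction, $Y(t)\ge|y(t)|$ and $\bar J(t)\le J(t)$. Identity (3.4) holds for $(Y,\bar J,\bar\gamma)$, and $Y(t+1)\ge\varepsilon Y(t)$.

Let $\tau$ minimize $Y$ over $\{0,\dots,t\}$. With deterministic constants $C$,
$$C^{-1}Y(\tau)^{-2}I\le\bar J(\tau)\le\bar J(t)\le C(t+1)Y(\tau)^{-2}I.$$
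The last inequality holds because $w$ is bounded and $Y(\tau)$ is minimal. The first follows from (2.8) if $\tau\ge N$, and from $Y(\tau)\ge\varepsilon^NY(0)$ otherwise. Applying (3.4) at the times $\tau$ and $t$, we obtain
$$Y(\tau)^{\nu+1}\le C(t+1)^{\nu/2}\prod_{j<\tau}\bar\gamma(j),\qquad Y(t)\le C(t+1)^{\nu/2}\,Y(\tau)\prod_{j=\tau}^{t-1}\bar\gamma(j).$$
Summing over the possible values of $\tau$ gives
$$E|y(t)|^p\le C(t+1)^{\nu p}\sum_{\tau=0}^t\big(E\bar\gamma^{\,p/(\nu+1)}\big)^\tau\big(E\bar\gamma^{\,p}\big)^{t-\tau}.$$
We take logarithms, divide by $t$, let $t\to\infty$ and then let $\varepsilon\to0$. ◁

For example, let $m=\nu=1$ and $H=s>0$. With known $\theta$, the mean square error is multiplied by $s^2$ at each step. With unknown $\theta$, the best asymptotic factor is $\max\{s^2,\ s\sqrt{2/\pi}\}$. Adaptation therefore worsens the mean square exponent exactly when $s<\sqrt{2/\pi}$.

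### 3.III. Scalar Nonlinear Plants With Unknown Input Gain

Consider the plant
$$x^+=\theta_1'\varphi(x)+\theta_2u+g(x)d,\qquad x,u,d\in\Re,\tag{3.7}$$
where $\theta=(\theta_1,\theta_2)\in\Theta$, and $\Theta$ and $d$ are as in Section 2. We assume that $\theta_2\ne0$ on $\Theta$, that $\varphi$ and $g$ are globally Lipschitz, and that $\varphi(0)\ne0$. We also assume that $g$ vanishes only at $0$, has a derivative $s\ne0$ there, and satisfies
$$\sup_{x\ne0}\ln|g(x)/x|+E\ln|d|<0.\tag{3.8}$$
The nominal law $k(\theta,x)=-\theta_1'\varphi(x)/\theta_2$ gives $x^+=g(x)d$. This system converges almost surely at the rate $\lambda_0:=-E\ln|sd|>0$.

**Corollary 3.3:** *Consider (3.7) under these assumptions, with $x(0)\ne0$. For almost every $\theta\in\Theta$, the controller (2.9), (2.10) gives $\lim t^{-1}\ln|x(t)|=-\lambda_0/2$ almost surely. For every causal controller and almost every $\theta\in\Theta$, almost surely $\limsup t^{-1}\ln|x(t)|\ge-\lambda_0/2$.*

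**Proof:** Here $F=0$ and $\Gamma=g$. By (3.8), assumption (H1) holds for small $p$. The linearized nominal system is $x^+=sxd$, so $\lambda^*=\lambda_0$. Inequalities (2.4)–(2.6) hold because $\varphi$ and $g$ are Lipschitz and $\Theta$ is compact. Inequality (2.7) follows from
$$\Psi(\theta,t,0)(\vartheta-\theta)=\vartheta_2\big(k(\theta,0)-k(\vartheta,0)\big).$$
Assumption (H3) holds with $\nu=1$. Theorem 2.1 gives $\limsup t^{-1}\ln|x(t)|\le-\lambda_0/2$ for the controller (2.9), (2.10).

For an arbitrary causal controller, let $\theta\sim\mathcal N(0,I)$ and put
$$J(t):=I+\sum_{j<t}\frac{\Phi(j)'\Phi(j)}{g(x(j))^2}.$$
As in the proof of Theorem 3.1, $x(t)\ne0$ almost surely, and there are independent copies $\gamma(t)$ of $|d|$ with
$$|x(t+1)|\ge\gamma(t)\,|g(x(t))|\,\big(\det J(t+1)/\det J(t)\big)^{1/2}.$$
Since $J(t)\ge I$, its determinant is at least its largest eigenvalue. Hence
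$$\big(\det J(t)\big)^{1/2}\ge\frac{|\varphi(x(t-1))|}{|g(x(t-1))|}\ge\frac{\gamma(t-1)\,|\varphi(x(t-1))|}{|x(t)|}.$$
Combining these inequalities, we obtain
$$x(t)^2\ge|x(0)|\,\gamma(t-1)\,|\varphi(x(t-1))|\prod_{j<t}\gamma(j)\Big|\frac{g(x(j))}{x(j)}\Big|.$$
On the event $x(t)\to0$, the strong law of large numbers gives $\liminf t^{-1}\ln|x(t)|\ge-\lambda_0/2$. Off this event the upper limit is non-negative. Fubini's theorem gives both assertions. ◁

## 4. Concluding Remarks

When the parameters can be identified exactly, as in [9], adaptation leaves the nominal exponential rate unchanged. When a vanishing Gaussian perturbation prevents exact identification, exponential convergence survives under (H1)–(H3). For nominal systems differentiable at the set point, the rate is divided by at most $\nu+1$, and by at most two in the time-invariant case. For the plants of Section 3 this loss is unavoidable, and least squares with certainty equivalence attains the optimal rate.

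Theorem 2.1 does not contain the theorem of [9]. It requires a linear parameterization, a measured state, a known set point and Gaussian perturbations of known covariance. Its conclusion is an asymptotic rate for almost every parameter, with no uniform bound on the transient. We have not determined whether the same rate can be guaranteed for every parameter, or what the optimal factor is for other perturbation laws.

## References

[1] T. W. Anderson, "The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities", *Proceedings of the American Mathematical Society*, 6, 1955, 170–176.

[2] K. Du, Q. Meng and F. Zhang, "A Q-Learning Algorithm for Discrete-Time Linear-Quadratic Control with Random Parameters of Unknown Distribution: Convergence and Stabilization", arXiv:2011.04970.

[3] H. Furstenberg, "Noncommuting Random Products", *Transactions of the American Mathematical Society*, 108, 1963, 377–428.

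[4] L. Guo, "Convergence and Logarithm Laws of Self-Tuning Regulators", *Automatica*, 31, 1995, 435–450.

[5] L. Guo, "On Critical Stability of Discrete-Time Adaptive Nonlinear Control", *IEEE Transactions on Automatic Control*, 42, 1997, 1488–1499.

[6] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[7] H. Jia, Y.-H. Ni and G. Wang, "Stabilizing Rate of Stochastic Linear Systems with Multiplicative Noise", arXiv:2512.06349.

[8] I. Karafyllis, M. Kontorinaki and M. Krstic, "Adaptive Control by Regulation-Triggered Batch Least-Squares Estimation of Non-Observable Parameters", arXiv:1811.10833.

[9] I. Karafyllis, M. Kontorinaki and M. Papageorgiou, "Robust Global Adaptive Exponential Stabilization of Discrete-Time Systems with Application to Freeway Traffic Control", arXiv:1509.00257.

[10] I. Karafyllis and M. Krstic, "Adaptive Certainty-Equivalence Control with Regulation-Triggered Finite-Time Least-Squares Identification", Parts I and II, arXiv:1609.03016 and arXiv:1609.03017.

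[11] P. R. Kumar, "Convergence of Adaptive Control Schemes Using Least-Squares Parameter Estimates", *IEEE Transactions on Automatic Control*, 35, 1990, 416–424.

[12] Z. Liu, "A Polynomial Criterion for Adaptive Stabilization of Discrete-Time Stochastic Nonlinear Systems with an Unknown Input Gain", arXiv:2610.26665.

[13] R. Lozano and X.-H. Zhao, "Adaptive Pole Placement without Excitation Probing Signals", *IEEE Transactions on Automatic Control*, 39, 1994, 47–58.

[14] D. E. Miller, "Classical Discrete-Time Adaptive Control Revisited: Exponential Stabilization", arXiv:1705.01494.

[15] G. Ranade and A. Sahai, "Control Capacity", *IEEE Transactions on Information Theory*, 65, 2019, 235–254.

[16] M. T. Shahab, "Adaptive Control with Set-Point Tracking and Linear-like Closed-loop Behavior", arXiv:2508.12225.
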